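\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\rr}{\mathbf r}

\title{Joint Minimality of Tree Tensor Network Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given several trees on the same $d$ tensor modes, we call a tuple of bond dimensions jointly minimal if one tensor has these dimensions as its tree tensor network ranks on all of the trees. We prove inequalities that every such tuple satisfies, over any field. If the edge cuts of the trees are weakly compatible, we show conversely that every tuple satisfying the inequalities with a multiplicative margin depending only on $d$ is jointly minimal. This covers any two trees, and the family of all trees with a fixed cyclic order of the leaves. In both cases the margin is polynomial in $d$, and in the second case polynomial growth is necessary. Over $\mathbb C$, weak compatibility is exactly the condition under which these inequalities suffice up to a margin. We also characterise, over $\mathbb C$ and again up to a margin, the ranks of all one-mode and two-mode flattenings of tensors of any order.
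\end{abstract}

\maketitle

\section{Introduction}
A tree tensor network stores a tensor as a collection of cores joined along the edges of a tree. The least possible bond dimension on an edge is the rank of the flattening obtained by cutting that edge \cite[Theorem 8.8]{YL}. Jovcheva, Seynnaeve, and Vannieuwenhoven \cite{JSV}, extending work of Carlini and Kleppe \cite{CK}, determined which tuples of ranks occur on a given tree: at each vertex, no bond dimension may exceed the product of the remaining dimensions.

The tree, however, is chosen by the user, and the same tensor has ranks on every other tree as well. Comparing formats, converting between them, and imposing several of them together all lead to one question: \textit{which bond dimensions can a single tensor have on several trees at once?}

\begin{example}\label{ex:two}
Consider the two trees on four leaves whose inner edges separate $12|34$ and $13|24$. Give every leaf edge dimension $5$ and both inner edges dimension $2$. Each labelled tree is minimal by \cite{JSV}. No tensor realises both, since flattening ranks satisfy $r_1\le r_{12}r_{13}$ \cite[Theorem 1]{CHLW}.
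\end{example}

\begin{example}\label{ex:boundary}
On the same trees, let $(r_1,r_2,r_3,r_4;r_{12},r_{13})=(t,t,t,t;1,t)$ with $t\ge2$. This is the coordinatewise maximum of the ranks of two tensors, namely an identity matrix on modes $1,2$ and one on modes $3,4$. As observed in \cite{CHLW}, it is not itself attained, because $r_{12}=1$ forces $r_{13}=r_1r_3$. Thus the variety of tensors with ranks at most $\rr$ is reducible, and choosing a generic tensor, which works for one tree, does not work for two.
\end{example}

For two trees, and for a much larger class of families, we find all obstructions of the first kind. We also show that obstructions of the second kind occur only within a bounded factor of equality in those of the first kind.

\subsection{Related work}\label{sec:related}
Bounds on the ranks in one tree format in terms of the ranks in another were studied by Grasedyck and Hackbusch \cite{GH}, by Buczy\'nska, Buczy\'nski, and Micha{\l}ek \cite{BBM}, and by Garz\'on Mora and Haase \cite{GMH}. The largest rank of a given flattening is an instance of quantum max-flow, which can be smaller than the corresponding minimum cut \cite{Cui}. Here all ranks are prescribed simultaneously and exactly.

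Cadney, Huber, Linden, and Winter \cite{CHLW} studied the closed convex cone generated by the logarithms of all flattening ranks of complex tensors. For order four, they described it subject to the inequality $r_{12}\le r_{13}r_{23}$, which was proved by Song, Chen, Sun, and Hu \cite{SCSH}. Cohen \cite{Cohen} recently determined the cone for order five, and showed that it consists of the coordinatewise maxima of cut functions of weighted graphs. Theorem \ref{thm:pairs} contains this last description as its case $d=5$. It also shows that all integer tuples far enough inside the cone are attained exactly.

Several of our tools are borrowed. Direct sums of products of identity matrices are the extremal examples of \cite{CHLW}. Local rescaling followed by strong subadditivity of entropy is used in \cite{CHLW,Cohen}, and our rescaling is in the style of Kempf and Ness \cite{KN}. Theorem \ref{thm:necessity} is a tensor analogue of the box theorem of Bollob\'as and Thomason \cite{BT}, and its proof uses the Borel-fixed degenerations familiar from generic initial ideals. Weak compatibility was introduced by Bandelt and Dress \cite{BD} to generalise trees in the theory of finite metrics.

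\subsection{Trees and split systems}\label{sec:prelim}
Let $d\ge3$ and $[d]=\{1,\dots,d\}$. Tensors are nonzero elements of $\mathbb V_1\otimes\dots\otimes\mathbb V_d$, where the $\mathbb V_i$ are finite-dimensional spaces over a field $\Bbbk$. The field is arbitrary unless stated otherwise, and $\log$ is to base $2$.

A \emph{split} is a partition of $[d]$ into two nonempty \emph{sides} $X$ and $X^c$. We denote it by either side. The rank of the flattening $T_{(X)}$ is written $\rho_X(T)$. A \emph{split system} $\F$ is a set of splits containing the $d$ splits $\{i\}$, and we put $\rho(T)=(\rho_X(T))_{X\in\F}$.

We place the modes at the leaves of our trees, which can always be arranged by adding pendant edges. Each edge then defines a split, and a family of trees defines a split system. Every split system arises in this way. The trees that can be drawn in a disc with the leaves $1,\dots,d$ in cyclic order define the \emph{interval system}, whose sides are the cyclic intervals. It includes tensor trains and all hierarchical Tucker formats with this ordering.

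\begin{definition}[Weak compatibility \cite{BD}]
A split system is \emph{weakly compatible} if there are no four modes $i,j,k,l$ on which its splits induce all three partitions $ij|kl$, $ik|jl$, and $il|jk$.
\end{definition}

A tree induces at most one of these partitions, so the system of any two trees is weakly compatible. So is the interval system, which never induces the alternating partition of four cyclically ordered modes.

We use the following elementary facts. Flattening ranks are unchanged by field extension. They do not increase under \emph{restriction}, that is, under applying a linear map to each mode. They add under the modewise direct sum $\oplus$ and multiply under the modewise Kronecker product $\boxtimes$. Moving mode $i$ to the other side of a split changes the rank by a factor of at most $\dim\mathbb V_i$.

\subsection{Contributions}
The object of this paper is the following notion.

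\begin{definition}[Jointly minimal bond dimensions]
A tuple $\rr=(r_X)_{X\in\F}$ of positive integers is \emph{jointly minimal} if $\rr=\rho(T)$ for some tensor $T$.
\end{definition}

Equivalently, $\rr$ restricts to the tree tensor network rank of the same $T$ on every tree of the family. One may take $\dim\mathbb V_i=r_{\{i\}}$. We address three questions.
\begin{enumerate}[label=Q\arabic*]
\item \textbf{Necessity:} Which inequalities does a jointly minimal tuple satisfy?
\item \textbf{Sufficiency:} Which tuples satisfying them are jointly minimal?
\item \textbf{Scope:} For which split systems are these inequalities enough?
\end{enumerate}

Theorem \ref{thm:necessity} shows that every jointly minimal tuple satisfies
\begin{equation}\label{eq:ineq}
r_S\le\prod_X r_X^{\mu_X}
\quad\text{whenever}\quad
\sum_{X\ni i}\mu_X-\sum_{X\ni j}\mu_X\ge1\quad\forall\, i\in S,\ j\notin S.
\end{equation}
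Here $S$ and $X$ range over the sides of splits in $\F$, and the weights $\mu_X$ are nonnegative. Our main result, Theorem \ref{thm:main}, is a converse for weakly compatible $\F$: every integer tuple satisfying \eqref{eq:ineq} with a multiplicative margin $K$ is jointly minimal. The margin does not depend on the sizes of the ranks. It is $O(d^5)$ for two trees, $O(d^6)$ for the interval system, and $2^{O(d)}$ in general.

Both hypotheses are needed. Over $\mathbb C$, no margin suffices if $\F$ is not weakly compatible (Theorem \ref{thm:scope}). For the interval system, the margin must grow at least like $d^{1/3}$ (Theorem \ref{thm:margin}). Finally, Theorem \ref{thm:pairs} uses stronger inequalities to treat the system of all one-mode and two-mode flattenings over $\mathbb C$, in every order. We do not classify the tuples inside the margin, and we do not characterise the system of all splits for $d\ge6$.

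\subsection{Outline}
Section \ref{sec:necessity} proves the inequalities, and Section \ref{sec:main} constructs tensors with prescribed ranks. Section \ref{sec:sharp} shows that the hypotheses cannot be dropped. Section \ref{sec:pairs} treats two-mode flattenings. Section \ref{sec:practical} explains how to reduce a given tuple of rank bounds.

\section{Admissible bond dimensions}\label{sec:necessity}
It is convenient to state \eqref{eq:ineq} in dual form. For $s\in\mathbb R^d$, write $s(X)=\sum_{i\in X}s_i$. A \emph{supply} for a side $S$ is a vector $s$ with $s([d])=0$ that is nonnegative on $S$ and nonpositive on $S^c$. Note that $|s(X)|=|s(X^c)|$.

\begin{definition}[Admissible bond dimensions]\label{def:admissible}
A vector $h\in\mathbb R^\F$ is \emph{admissible} if every $S\in\F$ has a supply $s$ with
\[
s(S)=h_S\quad\text{and}\quad |s(X)|\le h_X\quad\forall X\in\F.
\]
A tuple of bond dimensions $\rr$ is admissible if $\log\rr$ is. It is admissible \emph{with margin $K\ge1$} if every $h$ with $\|h-\log\rr\|_\infty\le\log K$ is admissible.
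\end{definition}

The supplies for $S$ form the cone generated by the vectors $e_i-e_j$ with $i\in S$ and $j\notin S$. Apply linear programming duality to the maximisation of $s(S)$ over this cone, subject to $s(X)\le\log r_X$ for all sides $X$. It shows that $\rr$ is admissible if and only if \eqref{eq:ineq} holds.

The admissible vectors form a convex polyhedral cone of nonnegative vectors, closed under coordinatewise maximum. The all-ones vector is an interior point. Indeed, the supply equal to $1/|S|$ on $S$ and $-1/|S^c|$ on $S^c$ has $|s(X)|<1$ on every other split.

\begin{lemma}[Projection onto a box]\label{lem:box}
Let $\Bbbk$ be algebraically closed, and let $U\subseteq\mathbb V_1\otimes\dots\otimes\mathbb V_k$ be a subspace of dimension $R\ge1$. There are linear maps $\mathbb V_i\to\Bbbk^{m_i}$ whose tensor product maps $U$ onto $\bigotimes_i\Bbbk^{m_i}$, with
\[
\prod_i m_i\ge R/(1+\ln R)^{k-1}.
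\]
\end{lemma}

\begin{proof}
Fix bases, and let $B$ be the product of the groups of invertible upper triangular matrices on the $\mathbb V_i$. A connected solvable group acting on a projective variety has a fixed point \cite[Theorem 10.4]{Borel}. Hence the closure of $B\cdot U$ in the Grassmannian contains a $B$-stable subspace $U_0$.

The basis tensors $e_{a_1}\otimes\dots\otimes e_{a_k}$ have distinct weights for the diagonal torus, so $U_0$ is spanned by $R$ of them. Their index set $\Omega$ is closed under decreasing a coordinate, by triangularity. Choose $m\in\Omega$ maximising $b=\prod_im_i$. The box $\prod_i[m_i]$ lies in $\Omega$, so $b\le R$. All $a\in\Omega$ have $\prod_ia_i\le b$, whence
\[
R\le\sum_{a_1,\dots,a_{k-1}\le b}\frac{b}{a_1\cdots a_{k-1}}\le b(1+\ln R)^{k-1}.
\]
The coordinate projection onto the box is surjective on $U_0$. This is an open condition on the Grassmannian, so it also holds on $gU$ for some $g\in B$. Compose the projection with $g$.
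\end{proof}

\begin{theorem}[Necessity]\label{thm:necessity}
For every tensor $T$ over any field and every side $S$, there is a supply $s$ for $S$ with $s(S)=\log\rho_S(T)$ and $|s(X)|\le\log\rho_X(T)$ for all splits $X$. In particular, on every split system, jointly minimal tuples are admissible.
\end{theorem}

\begin{proof}
We may assume that $\Bbbk$ is algebraically closed. Let $R=\rho_S(T)$ and $N\ge1$. Apply Lemma \ref{lem:box} on the modes in $S$ to the column space of the flattening of $T^{\boxtimes N}$ along $S$. Then apply it on the modes in $S^c$ to the row space of the resulting flattening. We obtain a restriction $T_N\in\bigotimes_{i=1}^d\Bbbk^{m_i}$ of $T^{\boxtimes N}$ such that, with $m(X)=\prod_{i\in X}m_i$,
\begin{equation}\label{eq:box}
R^N\ge m(S)\ge m(S^c)=\rho_S(T_N)\ge\frac{R^N}{(1+N\ln R)^d}.
\end{equation}
The $m_i$ depend on $N$. Along a subsequence, each $N^{-1}\log m_i$ converges to some $a_i\ge0$, and \eqref{eq:box} gives $a(S)=a(S^c)=\log R$. Put $s_i=a_i$ on $S$ and $s_i=-a_i$ on $S^c$.

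For any side $X$, moving the modes on which $X$ and $S$ differ gives
\[
\rho_S(T_N)\le\rho_X(T)^N\,m(S\setminus X)\,m(X\setminus S).
\]
In the limit, $a(S)\le\log\rho_X(T)+a(S\setminus X)+a(X\setminus S)$, that is, $s(X)\le\log\rho_X(T)$. The same inequality for $X^c$ bounds $-s(X)$.
\end{proof}

\begin{remark}
For one tree, Definition \ref{def:admissible} agrees with admissibility in \cite{JSV}. The vertex inequalities there are instances of \eqref{eq:ineq} in which the sides $X$ partition $S$. Conversely, a tuple satisfying them is attained over $\mathbb C$ by \cite{JSV}, and so is admissible by Theorem \ref{thm:necessity}. The inequality in Example \ref{ex:two} is \eqref{eq:ineq} with $S=\{1\}$ and weight $1$ on $\{1,2\}$ and $\{1,3\}$.
\end{remark}

\section{The main result on weakly compatible splits}\label{sec:main}
We first construct, for each split, a tensor whose rank is close to the prescribed value there and far below it elsewhere. We then add these tensors and correct the ranks one at a time.

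A \emph{routing} across $S$ is a nonnegative matrix $\lambda\in\mathbb R^{S\times S^c}$. Its \emph{load} $\lambda(X)$ is the sum of $\lambda_{ij}$ over the pairs $(i,j)$ separated by $X$. Let $E_{ij}(t)$ be the $t\times t$ identity matrix on modes $i,j$, with all other modes of dimension one. A \emph{wiring} across $S$ is a Kronecker product $W$ of tensors $E_{ij}(t_{ij})$, one for each $(i,j)\in S\times S^c$. Its rank $\rho_X(W)$ is the product of the $t_{ij}$ over the pairs separated by $X$. Thus an integral routing gives, with $t_{ij}=2^{\lambda_{ij}}$, a wiring with ranks $2^{\lambda(X)}$.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $\F$ be weakly compatible, and let $s$ be a supply for $S\in\F$. There is a routing $\lambda$ across $S$ with $\lambda(X)=|s(X)|$ for all $X\in\F$. If $s$ is integral, then $\lambda$ can be taken integral.
\end{lemma}

\begin{proof}
Consider the routings with row sums $s_i$ and column sums $-s_j$, restricted to integral ones if $s$ is integral. Choose one minimising $\sum_{X\in\F}\lambda(X)$.

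Suppose that, for some $X\in\F$, two pairs $(i,j)$ and $(i',j')$ of positive weight satisfy $i,j'\in X$ and $i',j\notin X$. Move the weight $\varepsilon=\min\{\lambda_{ij},\lambda_{i'j'}\}$ from each of these pairs to $(i,j')$ and $(i',j)$. The row and column sums are preserved. The load of a split decreases by $2\varepsilon$ if it induces $ij'|i'j$, increases by $2\varepsilon$ if it induces $ij|i'j'$, and is otherwise unchanged. Since $S$ induces $ii'|jj'$ and $X$ induces $ij'|i'j$, no split of $\F$ induces $ij|i'j'$. The total load therefore decreases, a contradiction.

Hence all pairs of positive weight separated by $X$ cross it in the same direction, which gives $\lambda(X)=|s(X)|$.
\end{proof}

From now on, put $\Delta=1$ if $\F$ is contained in the system of two trees or in the interval system, and $\Delta=d/2$ otherwise.

\begin{lemma}[Rounding]\label{lem:round}
For every supply $s$ for $S$, there is an integral supply $s'$ for $S$ with $|s'(X)-s(X)|\le\Delta$ for all $X\in\F$.
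\end{lemma}

\begin{proof}
Put $s'_i=\lfloor s_1+\dots+s_i\rfloor-\lfloor s_1+\dots+s_{i-1}\rfloor$. This is a supply for $S$, and the error is less than $1$ on every cyclic interval. On an arbitrary split it is at most $d/2$, by summing over the smaller side.

For two trees, the sides of each tree that avoid mode $d$, together with $\{d\}$ and $[d]$, form a laminar family. The incidence matrix of a union of two laminar families is totally unimodular \cite[Theorem 41.11]{Schrijver}. The constraints $\lfloor s(X)\rfloor\le s'(X)\le\lceil s(X)\rceil$, for $X$ in this union, have the real solution $s$ and hence an integral one. The constraints for the singletons and for $[d]$ make it a supply for $S$.
\end{proof}

A set of pairs in $S\times S^c$ \emph{isolates} $S$ if no other split of $\F$ separates all of them. The second part of the next lemma is implicit in \cite{BD}.

\begin{lemma}[Isolation]\label{lem:isolate}
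Every $S\in\F$ is isolated by at most $d-1$ pairs. If $\F$ is weakly compatible, then at most three pairs suffice.
\end{lemma}

\begin{proof}
Choose nonempty $A\subseteq S$ and $B\subseteq S^c$, minimal subject to $S$ being the only split of $\F$ that has $A$ on one side and $B$ on the other. The $|A|+|B|-1$ edges of a spanning tree of the complete bipartite graph on $A,B$ isolate $S$.

Suppose that $A$ contains distinct $a_1,a_2,a_3$, and take $b\in B$. By minimality, for each $k$ some other split of $\F$ separates $A\setminus\{a_k\}$ from $B$. It must put $a_k$ on the side of $B$. These three splits induce all three partitions of $\{a_1,a_2,a_3,b\}$ into pairs. So weak compatibility gives $|A|\le2$, and likewise $|B|\le2$.
\end{proof}

Let $\delta_S\in\mathbb Z^\F$ be the unit vector at $S$. The next lemma lets one rank run through a long interval while every other rank stays fixed.

\begin{lemma}[Adjusting one rank]\label{lem:adjust}
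Suppose that $S\in\F$ is isolated by at most $g$ pairs, and put $L=3^gd^2$. Let $W$ be a wiring across $S$, and let $w=\rho_S(W)$. There is a tuple $z\le\frac L2\rho(W)$ such that $z+n\delta_S$ is jointly minimal for every integer $0\le n\le2w-2$.
\end{lemma}

\begin{proof}
Let $I$ be the set of isolating pairs. For $p\in I$, let $x_p(X)$ be $1$ if $X$ separates $p$ and $0$ otherwise. For $H\subseteq I$, let $E_H$ be the Kronecker product of the $E_p(2)$ with $p\in H$, the empty product having rank one. Let $P$ and $Q$ be the direct sums of the $E_H$ with $|I\setminus H|$ even and odd, respectively. On $\F$,
\[
\rho(P)-\rho(Q)=\sum_{H\subseteq I}(-1)^{|I\setminus H|}\prod_{p\in H}(1+x_p)=\prod_{p\in I}x_p=\delta_S,
\]
and $\rho_X(P)+\rho_X(Q)\le3^g$ for all $X$.

List the dimensions of $W$ as $t_1,\dots,t_m$, where $m\le d^2/4$. Let $W_k(c)$ be the wiring with dimensions $t_1,\dots,t_{k-1},c,1,\dots,1$. For $0\le c<t_k$, define
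\[
Z_k(c)=\bigl(P\boxtimes W_k(c+1)\bigr)\oplus\bigl(Q\boxtimes W_k(t_k-c)\bigr).
\]
Each $\rho_X(W_k(c))$ is affine in $c$, so $\rho_X(W_k(c+1))+\rho_X(W_k(t_k-c))$ does not depend on $c$. Substituting $\rho(P)=\rho(Q)+\delta_S$ gives
\[
\rho(Z_k(c))=\rho(Z_k(0))+c\,t_1\cdots t_{k-1}\,\delta_S.
\]
Moreover, $\rho(Z_k(0))\le3^g\rho(W)$.

Every integer $0\le n<w$ has a mixed-radix expansion $n=\sum_kc_kt_1\cdots t_{k-1}$ with $0\le c_k<t_k$. Then $\bigoplus_kZ_k(c_k)$ has ranks $z_0+n\delta_S$, where $z_0=\sum_k\rho(Z_k(0))\le\frac L4\rho(W)$. Direct sums of two such tensors prove the lemma with $z=2z_0$.
\end{proof}

\begin{proposition}[Exact attainment]\label{prop:exact}
Let $\F$ be any split system in which every split is isolated by at most $g$ pairs, and let $M\ge L=3^gd^2$. Let $\rr$ be a tuple of positive integers. Suppose that each $S\in\F$ has a wiring $W_S$ across it with
\[
\frac{r_S}{M}\le\rho_S(W_S)\le\frac{r_S}{L}
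\quad\text{and}\quad
\rho_X(W_S)\le\frac{r_X}{2|\F|M^2}\quad\forall X\in\F\setminus\{S\}.
\]
Then $\rr$ is jointly minimal.
\end{proposition}

\begin{proof}
Put $w_S=\rho_S(W_S)$, and let $z^S$ be the tuple that Lemma \ref{lem:adjust} associates with $W_S$. We have $r_S-z^S_S\ge Lw_S/2\ge w_S$. Hence there is an integer $k_S$ with $0\le k_S\le M$ such that
\[
u_S:=r_S-z^S_S-k_Sw_S\in[w_S-1,\,2w_S-2].
\]
The other splits contribute to the coordinate $S$ the nonnegative integer
\[
v_S:=\sum_{Y\in\F\setminus\{S\}}\bigl(z^Y_S+k_Y\rho_S(W_Y)\bigr)
\le(|\F|-1)\,2M\,\frac{r_S}{2|\F|M^2}<\frac{r_S}{M}\le w_S.
\]
Thus $n_S=u_S-v_S$ lies in $[0,2w_S-2]$. For each $S$, take a tensor with ranks $z^S+n_S\delta_S$ and $k_S$ copies of $W_S$. The direct sum of all these tensors has rank $z_S^S+n_S+k_Sw_S+v_S=r_S$ along every $S\in\F$.
\end{proof}

The main result now follows.

\begin{theorem}[Joint minimality]\label{thm:main}
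Let $\F$ be a weakly compatible split system, and put
\[
K=1458\cdot32^{\Delta}\,|\F|\,d^4 .
\]
Over any field, every jointly minimal tuple is admissible, and every integer tuple that is admissible with margin $K$ is jointly minimal.
\end{theorem}

\begin{proof}
\textbf{Necessity.} This is Theorem \ref{thm:necessity}.

\textbf{Sufficiency.} By Lemma \ref{lem:isolate}, we may take $g=3$ and $L=27d^2$. Put $M=4^\Delta L$, so that $K=2^{\Delta+1}|\F|M^2$. Since admissible vectors are nonnegative, all $r_S\ge K$.

Fix $S\in\F$. The vector obtained from $\log\rr$ by subtracting $\log K$ in all coordinates other than $S$ is admissible. Scaling down its supply for $S$, we obtain a supply $s$ with
\[
s(S)=\log(r_S/L)-\Delta,\qquad |s(X)|\le\log(r_X/K)\quad\forall X\in\F\setminus\{S\}.
\]
Round $s$ to $s'$ by Lemma \ref{lem:round}. Lemma \ref{lem:uncross} gives a wiring $W_S$ with $\rho_X(W_S)=2^{|s'(X)|}$ on $\F$. Therefore $r_S/M\le\rho_S(W_S)\le r_S/L$, and $\rho_X(W_S)\le2^\Delta r_X/K$ for $X\ne S$. Proposition \ref{prop:exact} applies.
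\end{proof}

Two trees have at most $3d$ distinct splits, and the interval system has $\binom d2$. This gives the margins stated in the introduction. If $h$ is an interior point of the admissible cone, then $(\lceil2^{Nh_X}\rceil)_{X\in\F}$ has margin $K$ for large $N$. So, for weakly compatible $\F$, the closed cone generated by the vectors $\log\rho(T)$ is exactly the admissible cone.

For the interval system, admissibility reduces to inequalities with three terms. Place the modes on a circle, and identify each split with the chord $xy$ joining the two gaps at its ends.

\begin{proposition}[Admissibility on intervals]\label{prop:intervals}
A nonnegative vector $h$ on the interval system is admissible if and only if
\begin{enumerate}[label=(\roman*)]
\item $h_{xy}\le h_{xz}+h_{yz}$ for all distinct gaps $x,y,z$, and
\item $h_{xy}\le h_{xz}+h_{yw}$ whenever the chords $xz$ and $yw$ cross.
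\end{enumerate}
\end{proposition}

\begin{proof}
In (i), a side of $xy$ is a disjoint union of sides of the other two chords. In (ii), it is an intersection of such sides. Both are instances of \eqref{eq:ineq} in logarithmic form.

Conversely, fix a chord $xy$, and put $h_{xx}=0$. For a gap $u$ on either arc from $x$ to $y$, let $f(u)$ be the minimum of $h_{xv}$ over the gaps $v$ of that arc from $u$ to $y$ inclusive. Then $f(x)=0$, $f(y)=h_{xy}$, and $f$ is nondecreasing along both arcs. The increments of $f$ around the circle form a supply for one side of $xy$. It remains to check that $f(u)\le f(u')+h_{uu'}$ for distinct $u,u'$.

This is clear if $u=x$ or $u'=x$. Otherwise, let $v$ attain the minimum defining $f(u')$. If $u$ lies between $x$ and $v$ inclusive on one of the two arcs, then $f(u)\le h_{xv}=f(u')$. If not, then either $u'=v$ or the chords $xv$ and $uu'$ cross. By (i) or (ii), $f(u)\le h_{xu}\le h_{xv}+h_{uu'}$.
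\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

\begin{theorem}[Scope]\label{thm:scope}
Let $\Bbbk=\mathbb C$. A split system $\F$ is weakly compatible if and only if, for some $K$, every integer tuple that is admissible with margin $K$ is jointly minimal.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{thm:main}. For the other, suppose that $S,X,Y\in\F$ induce $12|34$, $13|24$, and $23|14$. Complex tensors satisfy $\rho_{\{1,2\}}\le\rho_{\{1,3\}}\rho_{\{2,3\}}$, by \cite{SCSH} with the modes $4,\dots,d$ merged. Take $\dim\mathbb V_i=\rho_{\{i\}}(T)$ and move the modes $i>4$ in each of the three flattenings. It follows that $h=\log\rho(T)$ satisfies
\begin{equation}\label{eq:extra}
h_S\le h_X+h_Y+3\sum_{i>4}h_{\{i\}}.
\end{equation}

Now define $h_Z$ for $Z\in\F$ by the partition that $Z$ induces on $\{1,2,3,4\}$. Put $h_Z=2$ for $12|34$, put $h_Z=0$ for $23|14$ and for the trivial partition, and put $h_Z=1$ otherwise. This vector is admissible. If $h_Z=0$, use the zero supply. If $h_Z=2$, use $\pm(e_1+e_2-e_3-e_4)$. If $h_Z=1$, then $Z$ separates $1$ from $4$ or $2$ from $3$, and we use $\pm(e_1-e_4)$ or $\pm(e_2-e_3)$; every split separating one of these pairs has value at least $1$.

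The vector $h$ violates \eqref{eq:extra}. Adding a small positive constant to all coordinates gives an interior point $h'$ of the admissible cone that still violates it. For any $K$ and large $N$, the tuple $(\lceil2^{Nh'_Z}\rceil)_Z$ is admissible with margin $K$ but is not jointly minimal.
\end{proof}

Example \ref{ex:boundary} shows that some margin is needed. To show that it must grow with $d$, we use a standard argument on spaces of matrices.

\begin{lemma}[Extracting an identity]\label{lem:extract}
Let $\Bbbk$ be infinite, and let $A\mapsto\widehat A$ be a linear map from a $\kappa$-dimensional space $\mathcal A$ to matrices. Let $u\in\mathcal A^*$ vanish whenever $\operatorname{rank}\widehat A\le2\kappa m$. Then there are matrices $P,Q$ with $P\widehat AQ=u(A)I_m$ for all $A\in\mathcal A$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. Choose a vector $v$ maximising the dimension of $D=\{\widehat Av:A\in\mathcal A\}$. If $\widehat Av=0$, then the image of $\widehat A$ lies in $D$. Indeed, if $\widehat Av'\notin D$, then $v+\varepsilon v'$ would give a larger dimension for generic $\varepsilon$. Thus $\widehat Av=0$ implies $\operatorname{rank}\widehat A\le\kappa$ and so $u(A)=0$. Hence $u(A)=y^\top\widehat Av$ for some vector $y$.

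Restrict the matrices, as bilinear forms, to the vectors $y'$ and $v'$ satisfying $y'^\top\widehat Av=0$ and $y^\top\widehat Av'=0$ for all $A$. This lowers each rank by at most $2\kappa$. Apply the induction hypothesis, and adjoin $y$ and $v$.
\end{proof}

\begin{theorem}[Growth of the margin]\label{thm:margin}
Let $K$ be a positive integer with $K^3<\lfloor d/4\rfloor$. On the interval system there is an integer tuple that is admissible with margin $K$ but is not jointly minimal over any field.
\end{theorem}

\begin{proof}
Put $n=\lfloor d/4\rfloor$ and $\kappa=K^3$, and let $t$ be a large integer. Define
\[
r_X=\kappa\max_{1\le b\le n}\rho_X\bigl(E_{2b-1,\,2b}(t)\boxtimes E_{2n+2b-1,\,2n+2b}(t)\bigr).
\]
The tuple $\rr/\kappa$ is a maximum of admissible tuples, so it is admissible. Each inequality in Proposition \ref{prop:intervals} has one term on the left and two on the right. Multiplication by $K^3$ therefore gives margin $K$.

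Suppose that $\rho(T)=\rr$, over a field which we may assume infinite. Cutting after mode $2n$ gives $T\in\mathcal A\otimes\mathcal B$, where the column space $\mathcal A$ and the row space $\mathcal B$ have dimension $\kappa$. For $A\in\mathcal A$, let $A^{(b)}$ be its flattening with row modes $2b,\dots,2n$. For $B\in\mathcal B$, let $B^{(c)}$ be its flattening with row modes $2n+1,\dots,2n+2c-1$. Since $A$ and $B$ are contractions of $T$, these matrices have rank at most $\kappa t$. The flattening along $X_{bc}=\{2b,\dots,2n+2c-1\}$ sends $A\otimes B$ to $A^{(b)}\otimes B^{(c)}$. The prescribed rank along $X_{bc}$ is $\kappa t^2$ if $b=c$, and $\kappa t$ otherwise.

Let $\theta=t^{3/4}$. Let $\mathcal A_b$ be the span of the $A$ with $\operatorname{rank}A^{(b)}\le\theta$, and define $\mathcal B_b$ likewise. If $T\in\mathcal A_b\otimes\mathcal B+\mathcal A\otimes\mathcal B_b$, then $\rho_{X_{bb}}(T)\le2\kappa\cdot\theta\cdot\kappa t<\kappa t^2$, which is false. So there are functionals $u_b$ vanishing on $\mathcal A_b$ and $v_b$ vanishing on $\mathcal B_b$ with $(u_b\otimes v_b)(T)\ne0$.

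Put $m=\lfloor\theta/(2\kappa)\rfloor$. By Lemma \ref{lem:extract}, the flattening along $X_{bc}$ restricts to $(u_b\otimes v_c)(T)\,I_m\otimes I_m$. For large $t$ we have $m^2>\kappa t$, so $(u_b\otimes v_c)(T)=0$ for $b\ne c$. Hence $u_1,\dots,u_n$ are linearly independent, and $n\le\kappa$, a contradiction.
\end{proof}

We can now answer the questions of the introduction.
\begin{enumerate}[label=A\arabic*]
\item \textbf{Necessity:} Every jointly minimal tuple is admissible.
\item \textbf{Sufficiency:} For weakly compatible $\F$, admissibility with a margin depending only on $d$ implies joint minimality.
\item \textbf{Scope:} Over $\mathbb C$, this holds for no other split system.
\end{enumerate}

\section{One-mode and two-mode flattenings}\label{sec:pairs}
Carlini and Kleppe characterised the ranks of all one-mode flattenings. The next case is the system $\F_2$ of all splits having a side with at most two modes. For $d\le5$ it contains every split. For $d\ge4$ it is not weakly compatible, so a stronger condition is required.

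\begin{definition}[Routable bond dimensions]
A vector $h\in\mathbb R^\F$ is \emph{routable} if every $S\in\F$ has a routing $\lambda$ across it with $\lambda(S)=h_S$ and $\lambda(X)\le h_X$ for all $X\in\F$. Routable tuples $\rr$ and margins are defined as in Definition \ref{def:admissible}.
\end{definition}

By duality, $\rr$ is routable if and only if $r_S\le\prod_Xr_X^{\mu_X}$ for all nonnegative weights such that every pair in $S\times S^c$ is separated by splits of total weight at least one.

For a complex tensor $\sigma$ of unit norm, let $H_X(\sigma)$ be the von Neumann entropy of $\sigma_{(X)}\sigma_{(X)}^*$. Then $H_\emptyset=0$ and $H_X=H_{X^c}\le\log\rho_X(\sigma)$. Strong subadditivity \cite{LR} states that $H_X+H_Y\ge H_{X\cup Y}+H_{X\cap Y}$.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $T\in\bigotimes_i\mathbb C^{m_i}$ and $R=\rho_S(T)$. There is a unit tensor $\sigma$ in the same space with $\rho_X(\sigma)\le\rho_X(T)$ for all $X$, and
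\[
\sum_{i\in S}H_{\{i\}}(\sigma)\ge\log R,\qquad\sum_{j\notin S}H_{\{j\}}(\sigma)\ge\log R.
\]
\end{lemma}

\begin{proof}
For $g\in G=\prod_i\mathrm{GL}_{m_i}(\mathbb C)$, put
\[
\Phi(g)=\ln\|gT\|^2-\frac1R\ln\bigl\|{\textstyle\bigwedge^R}(gT)_{(S)}\bigr\|^2 .
\]
The second norm is the product of the nonzero singular values of the flattening. Hence $\Phi$ is smooth, and $\Phi\ge\ln R$ by the inequality of arithmetic and geometric means.

Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the column spaces of $(gT)_{(S)}$ and $(gT)_{(S^c)}$. Let $\alpha_i$ be the reduced density matrix of $gT/\|gT\|$ on mode $i$. Let $\beta_i$ be that of $\Pi/R$ if $i\in S$, and that of $\Pi'/R$ otherwise. For a Hermitian matrix $A$ acting on mode $i$,
\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\Phi(e^{tA}g)=2\operatorname{tr}\bigl(A(\alpha_i-\beta_i)\bigr).
\]

Give $G$ a right-invariant Riemannian metric, which is complete. By Ekeland's principle \cite{Ekeland}, a smooth function bounded below on a complete Riemannian manifold has points of arbitrarily small gradient. So there is a sequence in $G$ along which all $\alpha_i-\beta_i$ tend to zero. Pass to a subsequence on which $\Pi$ and $\Pi'$ converge and $gT/\|gT\|$ tends to some $\sigma$. Ranks do not increase in the limit. The limits of $\Pi/R$ and $\Pi'/R$ have entropy $\log R$ and the same one-mode reduced density matrices as $\sigma$. Subadditivity of entropy gives the two inequalities.
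\end{proof}

\begin{theorem}[Two-mode ranks]\label{thm:pairs}
Let $d\ge3$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item Over $\mathbb C$, every jointly minimal tuple on $\F_2$ is routable.
\item There is a constant $K_d=2^{O(d^2)}$ such that, on any split system and over any field, every integer tuple that is routable with margin $K_d$ is jointly minimal.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity.} Fix $T$ and a side $S$ with $|S|\le2$. Take $T_N$ and $a$ from the proof of Theorem \ref{thm:necessity}. Recall that $a(S)=a(S^c)=\log\rho_S(T)$, and that
\begin{equation}\label{eq:oneside}
a(Y)\le\log\rho_Y(T)\quad\forall\,\emptyset\ne Y\subseteq S^c.
\end{equation}
If $S=\{i\}$, then every split has a side inside $S^c$, and $\lambda_{ij}=a_j$ is the required routing.

Let $S=\{1,2\}$. Apply Lemma \ref{lem:scale} to $T_N$ to obtain $\sigma_N$. Along a further subsequence, the limits $\eta(X)=\lim N^{-1}H_X(\sigma_N)$ exist. The function $\eta$ is submodular, vanishes on $\emptyset$, and satisfies $\eta(X)=\eta(X^c)\le\log\rho_X(T)$. We have $\eta(\{i\})\le a_i$, because mode $i$ has dimension $m_i$. By \eqref{eq:box} and Lemma \ref{lem:scale}, the sums of $\eta(\{i\})$ over $S$ and over $S^c$ are each at least $\log\rho_S(T)$. Hence $\eta(\{i\})=a_i$ for all $i$.

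Following Edmonds' greedy construction \cite{Edmonds}, put $J_j=[j]\setminus\{2\}$ and $c_j=\eta(J_j)-\eta(J_{j-1})$ for $3\le j\le d$. Subadditivity, applied to these sets and to their complements, gives $|c_j|\le a_j$. Telescoping gives $c(S^c)=a_2-a_1$. For $Y\subseteq S^c$, add the elements of $Y$ to $\{1\}$ in increasing order. By submodularity, adding $j$ changes $\eta$ by at least $c_j$. Thus
\begin{equation}\label{eq:greedy}
a_1+c(Y)\le\eta(\{1\}\cup Y)\le\log\rho_{\{1\}\cup Y}(T).
\end{equation}

Define the routing
\[
\lambda_{1j}=\frac{a_j-c_j}2,\qquad\lambda_{2j}=\frac{a_j+c_j}2 .
\]
Then $\lambda(S)=\log\rho_S(T)$ and $\sum_j\lambda_{1j}=a_1$. Every split has a side of the form $Y$ or $\{1\}\cup Y$ with $Y\subseteq S^c$. The loads are $\lambda(Y)=a(Y)$ and
\[
\lambda(\{1\}\cup Y)=\sum_{j\in S^c\setminus Y}\lambda_{1j}+\sum_{j\in Y}\lambda_{2j}=a_1+c(Y).
\]
They satisfy the required bounds by \eqref{eq:oneside} and \eqref{eq:greedy}.

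\textbf{Sufficiency.} Take $g=d-1$, $L=3^gd^2$, $M=2^{d^2/4}L$, and $K_d=2^dM^2\ge2|\F|M^2$. As in Theorem \ref{thm:main}, the margin gives for each $S$ a routing with $\lambda(S)=\log(r_S/L)$ and $\lambda(X)\le\log(r_X/K_d)$ for $X\ne S$. Round each of its at most $d^2/4$ entries down. The resulting wirings satisfy the hypotheses of Proposition \ref{prop:exact}.
\end{proof}

\section{Practical reduction of bond dimensions on several trees}\label{sec:practical}
Suppose that a tensor is known to have ranks at most $\rr$ on several trees. Example \ref{ex:two} shows that these bounds can be redundant even when each tree is minimal on its own. For $S\in\F$, define
\begin{equation}\label{eq:reduce}
\widehat h_S=\max\bigl\{s(S): s\text{ is a supply for }S,\ |s(X)|\le\log r_X\ \ \forall X\in\F\bigr\}.
\end{equation}
This is a linear program in $d$ variables. For weakly compatible systems, solving it once for each split completes the reduction.

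\begin{proposition}[Reduction]\label{prop:reduce}
Let $\F$ be weakly compatible. Then $\widehat h$ is the largest admissible vector below $\log\rr$. Every tensor with $\rho(T)\le\rr$ satisfies $\log\rho(T)\le\widehat h$, and some tensor $T'$ satisfies
\[
2^{\widehat h_X-\Delta}\le\rho_X(T')\le|\F|\,2^{\widehat h_X+\Delta}\quad\forall X\in\F.
\]
\end{proposition}

\begin{proof}
By definition, $\widehat h\le\log\rr$, and every admissible $h\le\log\rr$ satisfies $h\le\widehat h$. With Theorem \ref{thm:necessity}, this gives the bound on $\rho(T)$.

Let $s$ be optimal in \eqref{eq:reduce}, and let $\lambda$ be the routing from Lemma \ref{lem:uncross}. Fix $X\in\F$. For each pair $(i,j)$ separated by $X$, take the vector $\pm\lambda_{ij}(e_i-e_j)$ that is nonnegative on $X$. The sum of these vectors is a supply $s^X$ for $X$. It satisfies $s^X(X)=\lambda(X)=|s(X)|$ and $|s^X(Y)|\le\lambda(Y)\le\log r_Y$ for all $Y\in\F$. Hence $|s(X)|\le\widehat h_X$, so $\widehat h$ is admissible.

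Finally, Lemmas \ref{lem:round} and \ref{lem:uncross} turn $s$ into a wiring with rank at least $2^{\widehat h_S-\Delta}$ along $S$ and at most $2^{\widehat h_X+\Delta}$ along each $X\in\F$. Let $T'$ be the direct sum of these wirings over all $S$.
\end{proof}

In particular, for two trees and for the interval system, the reduced bounds are all attained by one tensor up to a factor polynomial in $d$, with no assumption on the margin.

\end{document}
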